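\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Convergence Proof for Gossip-Based\\ Decentralized Stochastic Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Zhang and Wang (2022) introduced a gossip algorithm for stochastic bilevel optimization
over $K$ agents. Their main theorem bounds its average squared gradient after $T$ rounds by
$\cO\big(\frac1{\sqrt{KT}}+\frac{K}{T(1-\rho)^2}\big)$, where $1-\rho$ is the spectral gap of the
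network. We give a short, self-contained proof of this bound for the same algorithm and step-sizes.
We compare the algorithm's moving averages with averages of exact derivatives along the same
trajectory. Together with the inner variable, these follow a single strongly monotone recursion, so
one tracking inequality replaces the five in the original analysis. The proof needs only second
moments. It also weakens the original bound on the inner gradient, which is known to conflict with
strong convexity, to bounded variance and heterogeneity. The rate under the
Polyak--\L{}ojasiewicz (PL) inequality follows from the same lemmas.
\end{abstract}

\section{Introduction}\label{sec:intro}

In stochastic bilevel optimization (SBO), the objective depends on the solution of a second
optimization problem, and both problems are observed through samples. In the decentralized version,
the samples belong to $K$ agents who exchange messages along the edges of a network. Their common
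task is
\begin{equation}\label{prob}
\min_{x\in\RR^{d_x}}F(x)=f(x,y^*(x)),\qquad y^*(x)=\argmin_{y\in\RR^{d_y}}g(x,y),
\end{equation}
where $f=\frac1K\sum_k f^k$, $g=\frac1K\sum_k g^k$, and only agent $k$ can sample the derivatives
of $f^k$ and $g^k$. \citet{yang2022} proposed a single-timescale gossip method for
\eqref{prob}. Their main result, Theorem~5.1, states that it converges on nonconvex objectives with
a speedup linear in $K$. That theorem is the subject of this paper.

\subsection{An example of SBO}\label{sec:example}

Take $g^k(x,y;\xi)=\frac12\|y-\psi^k(x;\xi)\|^2$. Then $y^*(x)=\frac1K\sum_k\EE\psi^k(x;\xi)$, and
\eqref{prob} is a compositional problem. If the maps $\psi^k(\cdot\,;\xi)$ are $C^2$ and uniformly
bounded together with their first two derivatives, all our assumptions on the inner level hold.
Even here $\nabla_y g$ is unbounded, so a proof should not rely on a bound for it.

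\subsection{Challenges with the Analysis}\label{sec:challenges}

The implicit function theorem, applied to $\nabla_y g(x,y^*(x))=0$, gives the standard formula
\begin{equation}\label{eq:grad}
\nabla F(x)=\big(\nabla_x f-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_y f\big)(x,y^*(x)).
\end{equation}
The algorithm estimates each derivative in \eqref{eq:grad} by a gossiped moving average, and the
inverse by a Neumann series built from $b\approx\log T$ such averages. This creates two difficulties.
\begin{enumerate}
\item There are $b+4$ auxiliary sequences, each following a moving target. The original proof gives
each its own error recursion and balances them all in one potential function.
\item The search direction contains products of up to $b+2$ averages. Their samples have only second
moments and are drawn along a common random trajectory, so the factors need be neither bounded nor
independent. \citet[proof of Lemma~B.3]{yang2022} bound expectations of such products factor by
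factor, without addressing this dependence.
\end{enumerate}
We therefore ask:
\begin{center}
\emph{Can a single tracking inequality prove the theorem, using second moments only?}
\end{center}
It can. We run the same averaging scheme on the exact derivatives at the actual iterates, and call
the result the \emph{shadow}. The shadow stays in a fixed compact set, on which \eqref{eq:grad} is
a Lipschitz expression, and its $b$ Hessian averages coincide. A supermartingale compares the search
direction with the shadow directly, without any recursion. What remains is the usual analysis of a
stochastic step for one strongly monotone operator.

\section{Related Works}

Complexity bounds for SBO, the Neumann estimator and the smoothness of $F$ go back to
\citet{ghadimi2018}. Moving averages were analyzed on a single timescale by \citet{ghadimi2020}, with
a potential that adds tracking errors to the objective. The general analyses closest to ours are those
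of \citet{shen2022} and \citet{huang2024}, who model auxiliary sequences by strongly monotone
operators. We take this viewpoint from them, and the Lipschitz continuity of the zero in
Lemma~\ref{lem:H} is as in Lemma~1 of \citet{huang2024}. Their theorems concern one agent and impose
a Lipschitz condition on the outer direction. They do not cover a direction that is a polynomial of
growing degree in unbounded estimates.

In the decentralized setting, \citet{yang2023} extended their method to multi-level problems.
Different algorithms are analyzed by \citet{chen2023}, \citet{zhang2023}, \citet{kong2025} and
\citet{ma2026}, among others. In particular, \citet{kong2025} obtain linear speedup under bounded
heterogeneity for a method without a Neumann series. We know of no proof of the present theorem
other than its authors'. \citet[Appendix~C]{chen2023}, crediting a reviewer, point out that its
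hypotheses are inconsistent, since a strongly convex function on $\RR^{d_y}$ cannot have a bounded
gradient. We use their variance and heterogeneity conditions in place of that bound.

Three further devices are borrowed. The consensus estimate is the usual one for decentralized SGD
\citep{lian2017}. Splitting a moving average into noise and drift is common in the study of momentum
\citep{cutkosky2020}. Multiplying supermartingales of which only one moves at a time is familiar
from bandit theory \citep{kaufmann2021}. Our contribution is to use the last two to control the
whole Neumann product, and then to merge all auxiliary sequences into one.
Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & \citet{yang2022} & This paper\\
\midrule
Lemmas used & 9 (one quoted) & 4 (all proved)\\
Tracking recursions & 5 kinds, $b+4$ in total & 1\\
Terms in the potential & $b+5$ & 2\\
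Inner stochastic gradient & bounded second moment & bounded variance and heterogeneity\\
Horizon $T$ & sufficiently large & arbitrary\\
\bottomrule
\end{tabular}
\caption{The two proofs of the nonconvex rate.}\label{tab}
\end{table}

\section{Problem Setup}

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.
The conditions below are required for all $k$, $x$ and $y$, with positive constants.

\begin{assumption}[Sampling]\label{as:SO}
In round $t$, agent $k$ draws samples $\zeta_t^k,\xi_t^k,\xi_{t,1}^k,\dots,\xi_{t,b}^k$. All samples,
over all rounds and agents, are independent. At any point, $\zeta_t^k$ gives unbiased estimates of
$\nabla_xf^k$ and $\nabla_yf^k$, $\xi_t^k$ of $\nabla_yg^k$ and $\nabla_{xy}^2g^k$, and
$\xi_{t,i}^k$ of $\nabla^2_{yy}g^k$.
\end{assumption}

\begin{assumption}[Network]\label{as:W}
The gossip matrix $W=(w_{kj})$ is symmetric, nonnegative and doubly stochastic, and
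$\rho=\|W-\frac1K\mathbf 1\mathbf 1^\top\|^2<1$.
\end{assumption}

\begin{assumption}[Outer level]\label{as:f}
$F$ attains its minimum $F^*$. The gradients $\nabla_xf^k$ and $\nabla_yf^k$ are $L_f$-Lipschitz,
and $\EE\|\nabla_xf^k(x,y;\zeta)\|^2$ and $\EE\|\nabla_yf^k(x,y;\zeta)\|^2$ are at most $C_f^2$.
\end{assumption}

\begin{assumption}[Inner level]\label{as:g}
Each $g^k$ is $C^2$, and $g(x,\cdot)$ is $\mu_g$-strongly convex. The gradient $\nabla_yg^k$ is
$L_g$-Lipschitz, and $\nabla^2_{xy}g^k,\nabla^2_{yy}g^k$ are $\widetilde L_g$-Lipschitz in the
Frobenius norm. For some $0<\kappa_g\le\mu_g/L_g\le1$,
\begin{gather}
\EE\|\nabla^2_{xy}g^k(x,y;\xi)\|^2\le L_g^2,\qquad
\EE\|I-\nabla^2_{yy}g^k(x,y;\xi)/L_g\|^2\le(1-\kappa_g)^2,\notag\\
\EE\|\nabla_yg^k(x,y;\xi)-\nabla_yg(x,y)\|^2\le C_g^2.\label{eq:het}
\end{gather}
\end{assumption}

All of these are hypotheses of \citet{yang2022}, except \eqref{eq:het}. They assume instead that
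$\EE\|\nabla_yg^k(x,y;\xi)\|^2\le C_g^2$, which implies \eqref{eq:het} with $2C_g$ in place of $C_g$.
Our theorem thus contains theirs, and by Section~\ref{sec:example} the weaker inner-level conditions
can be met.

\section{Algorithm}

We recall Algorithm~1 of \citet{yang2022}, which we do not modify. Initially
$x_0^k,y_0^k,s_0^k,u_0^k,h_0^k$ are zero and $v_{0,i}^k=\mu_gI$ for $1\le i\le b$. For
$t=0,\dots,T-1$, agent $k$ sets $A_{t,i}^k=I-v_{t,i}^k/L_g$ and forms the direction
\begin{equation}\label{eq:z}
z_t^k=s_t^k-\frac1{L_g}\sum_{i=0}^b u_t^k\,A_{t,b}^kA_{t,b-1}^k\cdots A_{t,b-i+1}^k\,h_t^k ,
\end{equation}
where the empty product is $I$. This is the closed form of their loop $Q_0=I$,
$Q_i=I+A_{t,i}^kQ_{i-1}$. With all derivatives sampled at $(x_t^k,y_t^k)$, the updates are
\begin{align*}
x_{t+1}^k&=\textstyle\sum_jw_{kj}x_t^j-\alpha_tz_t^k,\\
y_{t+1}^k&=\textstyle\sum_jw_{kj}y_t^j-\gamma_t\nabla_yg^k(\cdot\,;\xi_t^k),\\
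s_{t+1}^k&=\textstyle(1-\beta_t)\sum_jw_{kj}s_t^j+\beta_t\nabla_xf^k(\cdot\,;\zeta_t^k),\\
u_{t+1}^k&=\textstyle(1-\beta_t)\sum_jw_{kj}u_t^j+\beta_t\nabla_{xy}^2g^k(\cdot\,;\xi_t^k),\\
v_{t+1,i}^k&=\textstyle(1-\beta_t)\sum_jw_{kj}v_{t,i}^j+\beta_t\nabla_{yy}^2g^k(\cdot\,;\xi_{t,i}^k),\\
h_{t+1}^k&=\textstyle(1-\beta_t)\sum_jw_{kj}h_t^j+\beta_t\nabla_yf^k(\cdot\,;\zeta_t^k).
\end{align*}
A bar denotes the average over agents, as in $\bar x_t=\frac1K\sum_kx_t^k$. We allow any $b$ with
$(1-\kappa_g)^{b+1}\le1/T$, which includes the original choice
$b=3\lceil\log_{1/(1-\kappa_g)}T\rceil$.

\section{Theory}

Throughout, $C$ denotes a constant that may change from line to line. Unless stated otherwise,
constants depend only on $C_f,L_f,C_g,L_g,\widetilde L_g,\mu_g,\kappa_g,d_y$ and the initial errors
$F(0)-F^*$ and $\|y^*(0)\|$. In particular, they do not depend on $K,T,\rho,b$ or the step-sizes.
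The dimension $d_y$ serves only to bound Frobenius norms of second derivatives, which also enter the
original constants.

\subsection{Nonconvex Objectives}

As in \citet{yang2022}, let
\begin{equation}\label{eq:step}
\alpha_t=C_0\sqrt{K/T},\qquad\beta_t=\gamma_t=\sqrt{K/T}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:SO}--\ref{as:g} hold. There is a constant $a_0\in(0,1]$ such that, for
$0<C_0\le a_0$ and all $K,T\ge1$, the step-sizes \eqref{eq:step} give
\[
\frac1T\sum_{t=0}^{T-1}\EE\|\nabla F(\bar x_t)\|^2
\le\frac{C}{C_0}\left(\frac1{\sqrt{KT}}+\frac{K}{T(1-\rho)^2}\right).
\]
\end{theorem}
The proof is in Sections~\ref{app:A} and \ref{app:B}.

\paragraph{Speedup and network effect.}
Accuracy $\epsilon$ is reached after $\cO\big(\frac1{K\epsilon^2}+\frac K{(1-\rho)^2\epsilon}\big)$
rounds, each using $b+2$ samples per agent. The speedup has a simple source. After $n$ gossip steps,
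the weights that an agent gives to the $K$ samples of one round have squared sum at most
$1/K+\rho^n$.

\subsection{$\mu$-PL Objectives}

The same lemmas handle the second schedule of \citet{yang2022},
\begin{equation}\label{eq:stepPL}
\alpha_t=\frac2{\mu(C_1+t)},\qquad\beta_t=\gamma_t=\frac{C_1}{C_1+t}.
\end{equation}
They assume the PL inequality at every point. We need it only along the iterates.

\begin{assumption}\label{as:PL}
For some $\mu>0$ and all $t<T$, $\;2\mu\,(\EE F(\bar x_t)-F^*)\le\EE\|\nabla F(\bar x_t)\|^2$.
\end{assumption}

\begin{theorem}\label{thm:PL}
Let Assumptions~\ref{as:SO}--\ref{as:g} and \ref{as:PL} hold, and use \eqref{eq:stepPL} with $C_1$
large enough in terms of $\mu$ and the problem constants. For all $K,T\ge1$,
\[
\EE F(\bar x_T)-F^*\le C\left(\frac1{KT}+\frac1{T^2(1-\rho)^2}\right)+\frac{C_\rho}{T^3}.
\]
Here $C$ may also depend on $C_1$, and $C_\rho$ on $C_1$ and $\rho$.
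\end{theorem}
The proof is in Section~\ref{app:C}. For $T\ge C_\rho$ the last term is absorbed, and we recover
Theorem~5.3 of \citet{yang2022} without the factor $\ln T$ in its second term. Under their global PL
inequality, their bound holds for every $T$, but for a degenerate reason: together with the other
assumptions, it forces $F$ to be constant (see the end of Section~\ref{app:C}). This is why we state
Assumption~\ref{as:PL} along the iterates.

\section{Conclusion}

Once the sampling noise is separated from the moving averages, the algorithm of \citet{yang2022} is
a gradient method coupled to one strongly monotone recursion. Its rate follows from one noise bound,
one consensus bound and one descent inequality. We have not tried to optimize the dependence on the
condition number, or to remove the heterogeneity bound in \eqref{eq:het}.

\appendix
\section*{Supplementary Material}

\paragraph{Outline.}
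Section~\ref{app:A} defines the shadow and the monotone operator. Section~\ref{app:B} proves the
noise, consensus and descent bounds, and then Theorem~\ref{thm:main}. Section~\ref{app:C} proves
Theorem~\ref{thm:PL}.

\section{Notation and Technical Lemmas}\label{app:A}

Collect the derivatives in \eqref{eq:grad} into
$D^k=(\nabla_xf^k,\nabla^2_{xy}g^k,\nabla^2_{yy}g^k,\nabla_yf^k)$, and let $D=\frac1K\sum_kD^k$.
For such tuples, $\|\cdot\|_F$ is the Euclidean norm of all entries. The maps $D^k$ have a common
Lipschitz constant $L_D>0$. By Jensen's inequality, they take values in the convex set
\[
\cB=\big\{(s,u,v,h):\ \|s\|,\|h\|\le C_f,\ \ \|u\|\le L_g,\ \ \|I-v/L_g\|\le1-\kappa_g\big\}.
\]
A matrix with at most $d_y$ columns satisfies $\|A\|_F^2\le d_y\|A\|^2$, so $\cB$ has diameter at
most $C$. On $\cB$ we have $\|v^{-1}\|\le1/(\kappa_gL_g)$ and
$v_1^{-1}-v_2^{-1}=v_1^{-1}(v_2-v_1)v_2^{-1}$. Hence
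\[
\Phi(s,u,v,h)=s-uv^{-1}h
\]
is bounded by $C$ and $C$-Lipschitz on $\cB$.

The \emph{shadow} is defined along the iterates of the algorithm by
\[
M_0^k=(0,0,\mu_gI,0),\qquad
M_{t+1}^k=(1-\beta_t)\sum_jw_{kj}M_t^j+\beta_tD^k(x_t^k,y_t^k).
\]
When all $\beta_t\le1$, it stays in $\cB$ by convexity. We join it to the inner variable by writing
$\theta=(y,M)$, $\theta_t^k=(y_t^k,M_t^k)$ and $\Phi(\theta)=\Phi(M)$. On such pairs we use the inner
product whose norm is
\[
\|\theta\|^2=\|y\|^2+\eta\|M\|_F^2,\qquad\eta=\mu_g/L_D^2 .
\]
Finally, put
\[
H^k(x,\theta)=\big(\nabla_yg^k(x,y),\ M-D^k(x,y)\big),\qquad
\theta^*(x)=\big(y^*(x),\ D(x,y^*(x))\big),
\]
and $H=\frac1K\sum_kH^k$. Each $H^k$ is $C$-Lipschitz, and $H(x,\theta^*(x))=0$. Formula
\eqref{eq:grad} reads $\nabla F(x)=\Phi(\theta^*(x))$, so $\|\nabla F\|\le C$.

\begin{lemma}\label{lem:H}
With $m=\frac12\min\{\mu_g,1\}$, we have
$\langle H(x,\theta)-H(x,\theta'),\theta-\theta'\rangle\ge m\|\theta-\theta'\|^2$.
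Moreover, $\theta^*$ and $\nabla F$ are $C$-Lipschitz.
\end{lemma}
\begin{proof}
Let $p=\|y-y'\|$ and $q=\|M-M'\|_F$. The inner product is at least
$\mu_gp^2+\eta q^2-\eta L_Dpq$. Since $\eta L_Dpq\le\frac12(\mu_gp^2+\eta q^2)$, the first claim
follows. It implies
\[
m\|\theta^*(x')-\theta^*(x)\|\le\|H(x,\theta^*(x'))\|
=\|H(x,\theta^*(x'))-H(x',\theta^*(x'))\|\le C\|x-x'\|.
\]
So $\theta^*$ is Lipschitz, and hence so is $\nabla F=\Phi\circ\theta^*$.
\end{proof}

\section{Proof of Results for Nonconvex Objectives}\label{app:B}

In the three lemmas below, $0\le t<T$, and we assume that for some $a\in(0,1]$ and all such $t$,
\begin{equation}\label{eq:S}
\alpha_t=a\beta_t,\qquad\gamma_t=\beta_t,\qquad 1/T\le\beta_t\le1,\qquad
\beta_t(1-\beta_{t+1})\le\beta_{t+1}.
\end{equation}
This covers \eqref{eq:step} when $T\ge K$, and \eqref{eq:stepPL} when $C_1\ge\max\{1,2/\mu\}$.

\subsection{Lemma~\ref{lem:noise} and Its Proof}

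\begin{lemma}[Noise]\label{lem:noise}
For every $k$,
$\;\EE\|z_t^k-\Phi(M_t^k)\|^2\le C\min\big\{1,\ \frac{\beta_t}K+\frac{\beta_t^2}{1-\rho}\big\}$.
In particular, $\EE\|z_t^k\|^2\le C$.
\end{lemma}
\begin{proof}
Fix $t$ and $k$, and omit them from the estimates. Write
$M_t^k=(\tilde s,\tilde u,\tilde v,\tilde h)$, and let
$\tilde A_i=\tilde A=I-\tilde v/L_g$ for every $i$.

\emph{Weights.} Unrolling the updates expresses each $X\in\{s,u,A_1,\dots,A_b,h\}$ and its shadow as
convex combinations with the same deterministic weights:
\[
X=p_\circ X_\circ+\sum_{\tau<t,\ l\le K}p_{\tau l}Y_{\tau l},\qquad
\tilde X=p_\circ X_\circ+\sum_{\tau<t,\ l\le K}p_{\tau l}\tilde Y_{\tau l}.
\]
Here $X_\circ$ is the initial value, $Y_{\tau l}$ is the corresponding quantity sampled by agent $l$
in round $\tau$, and $\tilde Y_{\tau l}$ is its exact value at $(x_\tau^l,y_\tau^l)$. The weights are
$p_{\tau l}=\pi_\tau(W^{t-1-\tau})_{kl}$, where $\pi_\tau=\beta_\tau\prod_{\tau<i<t}(1-\beta_i)$.
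We have $\sum_\tau\pi_\tau\le1$, and \eqref{eq:S} gives
$\pi_\tau\le\beta_{t-1}\le\beta_t(1+\beta_{t-1})\le2\beta_t$. Assumption~\ref{as:W} gives
$\sum_l(W^n)_{kl}^2\le1/K+\rho^n$. Therefore
\begin{equation}\label{eq:weights}
\sigma^2:=\sum_{\tau,l}p_{\tau l}^2\le\min\Big\{1,\ \frac{2\beta_t}K+\frac{4\beta_t^2}{1-\rho}\Big\}.
\end{equation}

\emph{Products.} The samples form $b+2$ streams: the $\zeta_\tau^l$, the $\xi_\tau^l$, and the
$\xi_{\tau,i}^l$ for each $i$. Reveal the samples one at a time, finishing each round before starting
the next. The query points of a round are determined by earlier rounds. So, given everything
revealed before it, $Y_{\tau l}$ has mean $\tilde Y_{\tau l}$, and $\|Y_{\tau l}\|^2$ has mean at most
$c^2$. Here $c=C_f$ for $s$ and $h$, $c=L_g$ for $u$, and $c=1-\kappa_g$ for $A_i$. Also
$\|X_\circ\|\le c$ and $\|\tilde X\|\le c$ surely, because the shadow lies in $\cB$.

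Consider a product $X_1\cdots X_n$ of estimates fed by distinct streams, with constants
$c_1,\dots,c_n$. At each stage of the revealing, define, with sums over the stream of $X_j$,
\begin{align*}
P_j&=\sum_{\text{revealed}}p_{\tau l}\|Y_{\tau l}\|^2
      +c_j^2\Big(p_\circ+\sum_{\text{hidden}}p_{\tau l}\Big),\\
R_j&=\Big\|\sum_{\text{revealed}}p_{\tau l}(Y_{\tau l}-\tilde Y_{\tau l})\Big\|_F^2
      +d_yc_j^2\sum_{\text{hidden}}p_{\tau l}^2 .
\end{align*}
Revealing a sample of this stream changes $P_j$ by $p_{\tau l}(\|Y_{\tau l}\|^2-c_j^2)$. It changes
$R_j$ by a centered cross term plus
$p_{\tau l}^2(\|Y_{\tau l}-\tilde Y_{\tau l}\|_F^2-d_yc_j^2)$. Thus both are nonnegative
supermartingales. So is $P_1\cdots P_{j-1}R_j$, since \emph{at most one factor changes at each step}.
Initially $P_i=c_i^2$ and $R_j=d_yc_j^2\sigma^2$. At the end, $P_i\ge\|X_i\|^2$ by convexity, and
$R_j\ge\|X_j-\tilde X_j\|^2$. Hence
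\[
\EE\big[\|X_1\|^2\cdots\|X_{j-1}\|^2\,\|X_j-\tilde X_j\|^2\big]\le d_y\sigma^2c_1^2\cdots c_j^2 .
\]
The difference $X_1\cdots X_n-\tilde X_1\cdots\tilde X_n$ equals
$\sum_jX_1\cdots X_{j-1}(X_j-\tilde X_j)\tilde X_{j+1}\cdots\tilde X_n$, so Minkowski's inequality
gives
\begin{equation}\label{eq:prod}
\big(\EE\|X_1\cdots X_n-\tilde X_1\cdots\tilde X_n\|^2\big)^{1/2}
\le n\sqrt{d_y}\,\sigma\,c_1\cdots c_n .
\end{equation}

\emph{Summation.} Compare \eqref{eq:z} term by term with
$\Phi(M_t^k)=\tilde s-L_g^{-1}\sum_{i\ge0}\tilde u\tilde A^i\tilde h$. The factors of each term of
\eqref{eq:z} come from distinct streams. By \eqref{eq:prod},
\[
\big(\EE\|z_t^k-\Phi(M_t^k)\|^2\big)^{1/2}
\le C_f\sqrt{d_y}\,\sigma\Big(1+\sum_{i\ge0}(i+2)(1-\kappa_g)^i\Big)
+C_f\sum_{i>b}(1-\kappa_g)^i .
\]
This is at most $C(\sigma+\beta_t)$, because $(1-\kappa_g)^{b+1}\le1/T\le\beta_t$. Now apply
\eqref{eq:weights}. The last claim follows since $\Phi$ is bounded on $\cB$.
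\end{proof}

\subsection{Lemma~\ref{lem:cons} and Its Proof}

Let $\omega_t^k=(x_t^k,\theta_t^k)$ and $\Delta_t^2=\frac1K\sum_k\EE\|\omega_t^k-\bar\omega_t\|^2$,
so that $\Delta_0=0$.

\begin{lemma}[Consensus]\label{lem:cons}
There is a constant $C_2\ge1$ such that $\Delta_{t+1}\le\sqrt\rho\,\Delta_t+C_2\beta_t(1+\Delta_t)$.
\end{lemma}
\begin{proof}
We have $\omega_{t+1}^k=\sum_jw_{kj}\omega_t^j-\beta_tG^k$, where
\[
G^k=\Big(az_t^k,\ \ \nabla_yg^k(x_t^k,y_t^k;\xi_t^k),\ \ \sum_jw_{kj}M_t^j-D^k(x_t^k,y_t^k)\Big).
\]
The matrix $W$ preserves the average and contracts deviations from it by $\sqrt\rho$. Hence
\[
\Delta_{t+1}\le\sqrt\rho\,\Delta_t+\beta_t\Big(\frac1K\sum_k\EE\|G^k-\bar G\|^2\Big)^{1/2}.
\]
Replacing $\bar G$ by the common vector $(0,\nabla_yg(\bar x_t,\bar y_t),0)$ can only increase the
last sum. The three blocks then have root mean square at most $C$, $C_g+C\Delta_t$ and $C$. These
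bounds come from Lemma~\ref{lem:noise}, from \eqref{eq:het} and the Lipschitz continuity of
$\nabla_yg$, and from the diameter of $\cB$, respectively.
\end{proof}

\subsection{Lemma~\ref{lem:descent} and Its Proof}

The only tracking error we need is $e_t=\bar\theta_t-\theta^*(\bar x_t)$. Set
\[
\cE_t=\EE\|e_t\|^2,\qquad N_t=\EE\|\nabla F(\bar x_t)\|^2,\qquad
\delta_t=\Delta_t^2+\frac{\beta_t}K+\frac{\beta_t^2}{1-\rho}.
\]
The potential is $V_t=\EE F(\bar x_t)-F^*+\cE_t\ge0$, and $V_0\le C$.

\begin{lemma}[Descent]\label{lem:descent}
There are constants $a_0\in(0,1]$ and $C_3>0$ such that, if $a\le a_0$,
\[
V_{t+1}\le V_t-\tfrac34\alpha_tN_t-\big(\tfrac m2-C_3\beta_t\big)\beta_t\cE_t+C\beta_t\delta_t .
\]
\end{lemma}
\begin{proof}
Write
$z_t^k-\nabla F(\bar x_t)=[z_t^k-\Phi(\theta_t^k)]+[\Phi(\theta_t^k)-\Phi(\theta^*(\bar x_t))]$
and average over $k$. Lemma~\ref{lem:noise} and the Lipschitz continuity of $\Phi$ give
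\[
\EE\|\bar z_t-\nabla F(\bar x_t)\|^2\le C(\cE_t+\delta_t),\qquad
\EE\|\bar z_t\|^2\le CS_t,\quad\text{where }S_t=N_t+\cE_t+\delta_t .
\]
We have $\bar x_{t+1}=\bar x_t-\alpha_t\bar z_t$ and
$-\langle\nabla F,\bar z_t\rangle\le-\frac78\|\nabla F\|^2+2\|\bar z_t-\nabla F\|^2$. Since
$\nabla F$ is Lipschitz,
\begin{equation}\label{eq:outer}
\EE F(\bar x_{t+1})\le\EE F(\bar x_t)-\tfrac78\alpha_tN_t+C\alpha_t(\cE_t+\delta_t)+C\alpha_t^2S_t .
\end{equation}

Averaging the updates of $y_t^k$ and $M_t^k$ gives
\[
\bar\theta_{t+1}=\bar\theta_t-\beta_t\big(H(\bar x_t,\bar\theta_t)+r_t+\nu_t\big),\qquad
r_t=\frac1K\sum_k\big(H^k(\omega_t^k)-H^k(\bar\omega_t)\big).
\]
Here $\EE\|r_t\|^2\le C\Delta_t^2$, and $\nu_t$ is the average of the $K$ sampling errors of the
inner gradients, placed in the $y$ block. Given the earlier rounds, these errors are independent and
centered, with variance at most $C_g^2$ by \eqref{eq:het}. Thus $\EE\|\nu_t\|^2\le C_g^2/K$. Split
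$e_{t+1}=U+U'$, where
\[
U=e_t-\beta_tH(\bar x_t,\bar\theta_t)-\beta_t\nu_t,\qquad
U'=\theta^*(\bar x_t)-\theta^*(\bar x_{t+1})-\beta_tr_t .
\]
Since $H(\bar x_t,\theta^*(\bar x_t))=0$, we have $\|H(\bar x_t,\bar\theta_t)\|\le C\|e_t\|$, and
Lemma~\ref{lem:H} gives $\langle H(\bar x_t,\bar\theta_t),e_t\rangle\ge m\|e_t\|^2$. As $\theta^*$ is
Lipschitz, it follows that
\[
\EE\|U\|^2\le(1-2m\beta_t+C\beta_t^2)\cE_t+C\beta_t^2/K,\qquad
\EE\|U'\|^2\le C\alpha_t^2S_t+C\beta_t^2\Delta_t^2 .
\]
Using $\|U+U'\|^2\le(1+m\beta_t)\|U\|^2+(1+\frac1{m\beta_t})\|U'\|^2$ and
$\alpha_t^2/\beta_t=a\alpha_t$, we obtain
\begin{equation}\label{eq:inner}
\cE_{t+1}\le(1-m\beta_t+C\beta_t^2)\cE_t+C\beta_t\delta_t+Ca\alpha_tS_t .
\end{equation}
Add \eqref{eq:outer} and \eqref{eq:inner}, and use $\alpha_t^2\le a\alpha_t\le\alpha_t=a\beta_t$:
\[
V_{t+1}\le V_t-\big(\tfrac78-Ca\big)\alpha_tN_t-(m-Ca-C\beta_t)\beta_t\cE_t+C\beta_t\delta_t .
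\]
By induction, all these expectations are finite. The constant $C$ in the last display does not
depend on $a$. Take $C_3=C$, and choose $a_0$ with $Ca_0\le\min\{\frac18,\frac m2\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\beta=\sqrt{K/T}$, $a=C_0$ and $c_*=\min\{\frac1{4C_2},\frac m{2C_3}\}$. If
$\beta>c_*(1-\rho)$, then $\frac K{T(1-\rho)^2}>c_*^2$, and the theorem follows from
$\|\nabla F\|\le C$.

Otherwise \eqref{eq:S} holds. Since $\sqrt\rho\le1-\frac{1-\rho}2$, Lemma~\ref{lem:cons} gives
$\Delta_{t+1}\le(1-\frac{1-\rho}4)\Delta_t+C_2\beta$. Hence $\Delta_t\le4C_2\beta/(1-\rho)$ and
$\delta_t\le\beta/K+C\beta^2/(1-\rho)^2$. The term with $\cE_t$ in Lemma~\ref{lem:descent} is
nonpositive, because $C_3\beta\le m/2$. Summing that lemma over $t<T$ yields
\[
\frac1T\sum_{t=0}^{T-1}N_t
\le\frac C{C_0}\Big(\frac1{\beta T}+\frac\beta K+\frac{\beta^2}{(1-\rho)^2}\Big)
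=\frac C{C_0}\Big(\frac2{\sqrt{KT}}+\frac K{T(1-\rho)^2}\Big),
\]
as claimed. \qed

\section{Proof of Results for $\mu$-PL Objectives}\label{app:C}

\begin{proof}[Proof of Theorem~\ref{thm:PL}]
Take $C_1\ge\max\{2/(\mu a_0),\,12/m\}$, and let constants depend on $C_1$. Then \eqref{eq:S} holds
with $a=2/(\mu C_1)\le a_0$. By Lemma~\ref{lem:cons}, $\Delta_t\le\lambda_t\beta_t$, where
\[
\lambda_0=0,\qquad
\lambda_{t+1}=\frac{\beta_t}{\beta_{t+1}}\big((\sqrt\rho+C_2\beta_t)\lambda_t+C_2\big).
\]
This sequence does not depend on $K$, $T$ or $b$. Since $\beta_t\to0$ and
$\beta_t/\beta_{t+1}\to1$, it converges to $C_2/(1-\sqrt\rho)\le2C_2/(1-\rho)$. Fix $t_0$ such that
$\lambda_t\le3C_2/(1-\rho)$ and $C_3\beta_t\le m/4$ for all $t\ge t_0$.

Lemma~\ref{lem:descent} always gives $V_{t+1}\le C(V_t+\delta_t)$. So $V_t\le C_\rho$ for
$t\le\min\{t_0,T\}$, which settles the case $T\le t_0$ after enlarging $C_\rho$.

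For $t_0\le t<T$, put $n=C_1+t$. Assumption~\ref{as:PL} gives
$\frac34\alpha_tN_t\ge\frac3n(\EE F(\bar x_t)-F^*)$, and the choice of $C_1$ gives
$\frac m4\beta_t\ge\frac3n$. Lemma~\ref{lem:descent} becomes
\[
V_{t+1}\le\Big(1-\frac3n\Big)V_t+\frac C{Kn^2}+\frac C{n^3(1-\rho)^2}.
\]
Let $\Gamma_t=(n-1)(n-2)(n-3)$, so that $\Gamma_{t+1}(1-3/n)=\Gamma_t$ and $\Gamma_{t+1}\le n^3$.
Multiplying by $\Gamma_{t+1}$ and summing,
\[
\Gamma_TV_T\le\Gamma_{t_0}V_{t_0}+\frac{CT^2}K+\frac{CT}{(1-\rho)^2}.
\]
Divide by $\Gamma_T\ge T^3$ to finish.
\end{proof}

\paragraph{The global PL inequality.}
Suppose that Assumptions~\ref{as:SO}--\ref{as:g} hold and that $2\mu(F-F^*)\le\|\nabla F\|^2$
everywhere. Since $\nabla F$ is bounded, $\Lambda=\sup F-F^*$ is finite. Let $L_F>0$ be a Lipschitz
constant of $\nabla F$. For every $x$, one ascent step gives
\[
\Lambda\ge F\Big(x+\frac{\nabla F(x)}{L_F}\Big)-F^*\ge F(x)-F^*+\frac{\|\nabla F(x)\|^2}{2L_F}
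\ge\Big(1+\frac\mu{L_F}\Big)(F(x)-F^*).
\]
Taking the supremum over $x$ shows that $\Lambda=0$, so $F$ is constant. None of the proofs above
uses this observation.

\end{document}
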